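# A Short Proof of the Mosco Continuity of Approximate Minima of a Continuous Inf-Bounded Convex Functional on a Reflexive Space

Claude

*Autonomous unpublished manuscript*

Let $f$ be a continuous convex function with bounded sublevel sets on a reflexive Banach space, and let $\varepsilon>0$. Shunmugaraj and Pai proved that the set of $\varepsilon$-approximate minima of $f$ on a nonempty closed convex set varies continuously with that set in the Mosco topology. We derive this theorem from a single set identity, applied twice. The same identity gives weak upper semicontinuity of the exact minima. We then recover their generic uniqueness theorem for separable reflexive spaces, and their description, by approximate minimal selections, of lower semicontinuous metric projections onto closed subspaces of a reflexive space.

## 1. Introduction

The constraints of a minimization problem are seldom known exactly, so one wants to know how its solutions respond when the constraint set moves. Exact solutions can respond badly: a segment of minimizers may collapse to a point under an arbitrarily small perturbation. For convex problems, allowing a fixed error $\varepsilon>0$ in the objective is a standard remedy.

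In a reflexive Banach space $X$, perturbations of convex sets are commonly described by the convergence of Mosco [11]; see [1] for its applications. Beer [2] introduced a topology on the family $CC(X)$ of nonempty closed convex subsets of $X$ which is compatible with this convergence. His *Mosco topology* $\tau_M$ has as a subbase the families

$$V^-=\{C: C\cap V\ne\varnothing\},\qquad (K^c)^+=\{C: C\cap K=\varnothing\},$$

with $V$ norm open and $K$ weakly compact.

The main theorem of Shunmugaraj and Pai [13, Theorem 3.3] concerns a continuous convex function $f$ with bounded sublevel sets. It says that, for $\varepsilon>0$, taking the $\varepsilon$-approximate minima of $f$ is a $\tau_M$-continuous map of $CC(X)$ into itself. Their proof has three stages. They first prove that the optimal value is continuous. A neighborhood argument based on this handles the sets $V^-$. For the sets $(K^c)^+$ they choose approximate minimizers along a subnet, extract a weakly convergent further subnet, and place its limit in the limiting constraint set by a lemma of Beer and Pai [3, Lemma 3.5]. As noted in [13], the sequential statement for distance functions had appeared in [12]. Recent results such as [5] and [7, Proposition 4] treat the upper half of the problem for sequences of objectives, in Hilbert spaces and in second countable locally compact spaces respectively.

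Our proof replaces the three stages by one. Meeting an open set and missing a weakly compact set turn out to be, for the set of approximate minima, two instances of the same strict inequality between infima. The constraint sets satisfying that inequality can be written explicitly as a union of basic open sets. No nets, limit lemma, or prior continuity theorem are needed.

The ingredients have precedents. Infima over open sets and over compact sets give a standard description of the epi-topology (see, e.g., [7, Section 1]), and infimal value functionals are used to describe hyperspace topologies in [4, 9]. Locating minimizers by comparing two infima is familiar from the argmax theorem of statistics [14, Theorem 3.2.2]. Reading bounds on the optimal value as hit and miss conditions on sublevel sets is the idea of [13, Theorem 3.1], and our one use of a line segment is also in [13]. What we contribute is the reduction of both halves of the theorem to the same identity.

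Section 2 fixes notation, and Section 3 proves the theorem. The last two sections give its applications to generic uniqueness and to metric projections.

## 2. Preliminaries

Throughout, $X$ is a real reflexive Banach space with origin $\theta$ and weak topology $w$, and $CC(X)$ carries $\tau_M$. Following [13], we write $\Lambda(X)$ for the class of continuous convex functions $f:X\to\mathbb R$ which are *inf-bounded*, that is, have bounded sublevel sets. For $f\in\Lambda(X)$, $S\subset X$, $C\in CC(X)$, and $\varepsilon\ge0$, put

$$v(S)=\inf_{x\in S}f(x),\qquad A_\varepsilon(C)=\varepsilon\text{-}\arg\min\nolimits_f(C)=\{x\in C: f(x)\le v(C)+\varepsilon\},$$

with $v(\varnothing)=+\infty$. Thus $A_0(C)$ is the set of exact minimizers.

A multifunction $\Gamma$ from a topological space to $X$ is *lower semicontinuous* (l.s.c.) if $\{t:\Gamma(t)\cap V\neq\varnothing\}$ is open for each open $V$. It is *$w$-usco* if its values are nonempty and $w$-compact and $\{t:\Gamma(t)\cap E=\varnothing\}$ is open for each $w$-closed $E$.

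We use two textbook facts: closed convex subsets of $X$ are $w$-closed, and the bounded ones are $w$-compact. So for $f\in\Lambda(X)$ and $t\in\mathbb R$, the set $\{f\le t\}$ is $w$-compact, while $\{f<t\}$ is open. It follows that $f$ attains its infimum on each nonempty $w$-closed set $F$, since the nested nonempty $w$-compact sets $F\cap\{f\le t\}$, $t>v(F)$, have a common point. Hence, for every $w$-closed $F$ and every real $t$,

$$t<v(F)\iff F\cap\{f\le t\}=\varnothing. \tag{1}$$

It also follows that $v(C)$ is finite and that $A_\varepsilon(C)$ is a $w$-compact member of $CC(X)$ for each $C\in CC(X)$.

## 3. Stability of Approximate Minima

The proof rests on the following identity.

**Lemma 3.1.** *Let $f\in\Lambda(X)$, let $V\subset X$ be open, let $E\subset X$ be $w$-closed, and let $r\in\mathbb R$. Then*

$$\mathcal G(V,E,r)=\{C\in CC(X): v(C\cap V)<v(C\cap E)+r\}$$

*is $\tau_M$-open. In fact,*

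$$\mathcal G(V,E,r)=\bigcup_{t\in\mathbb R}\Big[\big(V\cap\{f<t+r\}\big)^-\cap\big((E\cap\{f\le t\})^c\big)^+\Big].$$

*Proof.* The defining inequality holds exactly when some real $t$ satisfies $v(C\cap V)<t+r$ and $t<v(C\cap E)$. The first condition says that $C$ meets the open set $V\cap\{f<t+r\}$. By (1), the second says that $C$ misses the $w$-compact set $E\cap\{f\le t\}$. ∎

Since $X$ is both open and $w$-closed, it may be put in either position. The two choices give the two halves of the main theorem.

**Theorem 3.2** [13, Theorem 3.3]. *Let $X$ be reflexive, $f\in\Lambda(X)$, and $\varepsilon>0$. Then $A_\varepsilon:\langle CC(X),\tau_M\rangle\to\langle CC(X),\tau_M\rangle$ is continuous.*

*Proof.* We claim that for $V$ open and $E$ $w$-closed,

$$A_\varepsilon(C)\cap V\ne\varnothing\iff v(C\cap V)<v(C)+\varepsilon, \tag{2}$$

$$A_\varepsilon(C)\cap E=\varnothing\iff v(C)<v(C\cap E)-\varepsilon. \tag{3}$$

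Equivalence (3) is (1) with $F=C\cap E$ and $t=v(C)+\varepsilon$. In (2), the implication from right to left follows from the definition of the infimum. Conversely, let $x\in A_\varepsilon(C)\cap V$ and $y\in A_0(C)$. For small $s\in(0,1)$ the point $(1-s)x+sy$ lies in $C\cap V$, so convexity gives $v(C\cap V)\le v(C)+(1-s)\varepsilon<v(C)+\varepsilon$.

Thus the inverse images of the subbasic sets $V^-$ and $(K^c)^+$ are $\mathcal G(V,X,\varepsilon)$ and $\mathcal G(X,K,-\varepsilon)$. Both are open by Lemma 3.1. ∎

The upper semicontinuity results of [13] need no further argument.

**Corollary 3.3** [13, Theorem 4.1 and Corollary 4.2]. *Let $X$ be reflexive, $f\in\Lambda(X)$, and $\varepsilon\ge0$. Then $A_\varepsilon$ is $w$-usco.*

*Proof.* The values are nonempty and $w$-compact. The proof of (3) allows $\varepsilon=0$, so for each $w$-closed $E$ the set $\{C:A_\varepsilon(C)\cap E=\varnothing\}$ is the open set $\mathcal G(X,E,-\varepsilon)$. ∎

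## 4. Generic Uniqueness of Minima

In [13] the next theorem is obtained, on the pattern of [3], from the complete metrizability of $\tau_M$, a theorem of Christensen [6], and a separation argument. We show directly that the sets with a unique minimizer form a dense $G_\delta$ in the relevant family. The density step uses the familiar device of approximation by polytopes, with a dilation in place of the separating hyperplane.

**Theorem 4.1** [13, Theorem 4.5]. *Let $X$ be reflexive and separable, let $f\in\Lambda(X)$, and put $M=A_0(X)$. Suppose that either*

(a) *$\Omega=\{C\in CC(X): C\cap M=\varnothing\}$, or*

(b) *$\operatorname{int}M\ne\varnothing$ and $\Omega=\{C\in CC(X): C\cap\operatorname{int}M=\varnothing\}$.*

*Then $\Omega_0=\{C\in\Omega: A_0(C)\text{ is a singleton}\}$ is a dense $G_\delta$ subset of $\Omega$ in the relative Mosco topology.*

*Proof.* Consider the closed balls with positive rational radii and centers in a fixed countable dense set. The nonempty set $A_0(C)$ is a singleton if and only if, for each pair of disjoint balls of this family, it misses at least one of the two. By Corollary 3.3, each of these countably many conditions defines an open set. So $\Omega_0$ is a $G_\delta$ in $\Omega$.

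To prove density, fix $C\in\Omega$ and $z\in M$, taking $z\in\operatorname{int}M$ in case (b). We first show that

$$f\big(z+s(c-z)\big)>v(C)\qquad\text{for all } c\in C,\ s>1. \tag{4}$$

Put $p=z+s(c-z)$, so that $c=(1-1/s)z+(1/s)p$, and suppose $f(p)\le v(C)$. If $f(z)<v(C)$, convexity gives $f(c)<v(C)$, which is impossible. If $f(z)=v(C)$, then $C$ meets $M$, so we are in case (b), and $p\in M$. Since $M$ is convex and $z\in\operatorname{int}M$, we get $c\in\operatorname{int}M$, contrary to $C\in\Omega$. This proves (4).

Now let $\mathcal N=V_1^-\cap\dots\cap V_n^-\cap(K^c)^+$ be a basic neighborhood of $C$. Choose $x_0\in A_0(C)$ and $x_i\in C\cap V_i$ for $1\le i\le n$. For $\delta>0$ put

$$y_i=x_i+\delta(x_i-z),\qquad D=\operatorname{conv}\{x_0,y_1,\dots,y_n\}.$$

Every point of $D$ is within $\delta\max_i\|x_i-z\|$ of $\operatorname{conv}\{x_0,\dots,x_n\}$, a norm compact set disjoint from the closed set $K$. So for small $\delta$ we have $D\cap K=\varnothing$ and $y_i\in V_i$ for all $i$, whence $D\in\mathcal N$.

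Let $p=\lambda_0x_0+\sum_{i\ge1}\lambda_iy_i$ be a convex combination with $p\neq x_0$. Then $\lambda_0<1$ and $p=z+s(c-z)$, where

$$s=1+\delta(1-\lambda_0)>1,\qquad c=\frac1s\Big(\lambda_0x_0+(1+\delta)\sum_{i\ge1}\lambda_ix_i\Big)\in C.$$

By (4), $f(p)>f(x_0)$. Hence $A_0(D)=\{x_0\}$. Also $D\cap M\subset\{x_0\}\subset C$, so $D\in\Omega$ in either case. Therefore $D\in\mathcal N\cap\Omega_0$. ∎

## 5. Metric Selections of Nearly Minimal Norm

For $C\in CC(X)$, let $d(x;C)$ be the distance from $x$ to $C$, and let $P(x)=\{y\in C:\|x-y\|=d(x;C)\}$ be the metric projection. By Section 2, applied to $\|x-\cdot\|$, we have $P(x)\in CC(X)$. In the terminology of [13], an *$\varepsilon$-approximate minimal metric selection* is a continuous map $g:X\to C$ such that

$$g(x)\in P(x)\quad\text{and}\quad\|g(x)\|\le d(\theta;P(x))+\varepsilon\qquad\text{for all } x\in X.$$

We finish with the part of [13, Theorem 5.1] that concerns these selections in reflexive spaces. The argument is that of [13], except that the continuity of $P$ is checked by comparing two infima; the converse part goes back to Krüger [8]. We use Michael's theorem [10]: an l.s.c. multifunction from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

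**Theorem 5.1.** *Let $X$ be reflexive and $C\in CC(X)$. If $P$ is l.s.c., then an $\varepsilon$-approximate minimal metric selection exists for every $\varepsilon>0$. The converse holds when $C$ is a closed linear subspace.*

*Proof.* Let $K$ be $w$-compact. By (3), with $f=\|x-\cdot\|$ and $\varepsilon=0$, the set $P(x)$ misses $K$ exactly when $d(x;C)<d(x;C\cap K)$, where $d(x;\varnothing)=+\infty$. This is an open condition on $x$. So if $P$ is l.s.c., it is continuous as a map into $\langle CC(X),\tau_M\rangle$. By Theorem 3.2 with $f=\|\cdot\|$, the map $A_\varepsilon\circ P$ is then $\tau_M$-continuous, and in particular l.s.c., for each $\varepsilon>0$. Michael's theorem supplies $g$.

Conversely, let $C$ be a subspace, let $V$ be open, and let $y_0\in P(x_0)\cap V$. Choose $\varepsilon>0$ so that the closed ball of radius $\varepsilon$ about $y_0$ lies in $V$, and take a corresponding selection $g$. Since $P(x-y_0)=P(x)-y_0$, the map $h(x)=y_0+g(x-y_0)$ is a continuous selection of $P$. Since $\theta\in P(x_0-y_0)$, we have $\|h(x_0)-y_0\|\le\varepsilon$. Thus $h^{-1}(V)$ is a neighborhood of $x_0$ on which $P(x)$ meets $V$. ∎
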